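# The Lifetime of Minima with Constraints on Velocities

Claude

*Autonomous unpublished manuscript*

**Abstract**

A gradient descent obeying a Pfaff system can stop at a constrained minimum which is not a free minimum. We add a reversible noise of temperature $\varepsilon\to0$, obeying the same Pfaff system. For smooth data on a compact manifold we prove three facts:

- Near a point where the derived systems have constant rank and the sufficient minimum conditions hold for the $(k-1)$-th derived system, the motion on the time scale $\varepsilon^{-k}$ converges to a gradient descent constrained by the $k$-th derived system. Its metric is computed by finite linear algebra.
- If such a point is not critical for the $k$-th derived system, the time spent before leaving a small ball around it is asymptotic in probability to a positive multiple of $\varepsilon^{-k}$.
- Without rank or nondegeneracy assumptions, and for smooth positive initial densities bounded by $e^{C/\varepsilon}$, a run much longer than $\varepsilon^{-k}$ is spent almost entirely near the points critical for the $k$-th derived system.

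**Mathematics Subject Classification:** 90C30, 58A17, 60H10, 60J60
**Key words:** velocity constraints, derived Pfaff systems, noisy gradient descent, exit time

## 1 Minimum constrained by a derived Pfaff system

Let $M$ be a compact manifold without boundary, with a smooth positive density $dx$. Let $f:M\to\mathbf R$ be a smooth function and $X_1,\dots,X_r$ be smooth vector fields. We write $Xu$ for the column $(X_1u,\dots,X_ru)$. Local problems in $\mathbf R^n$ reduce to this setting by cutting off the fields.

Let $\mathcal D_0$ be the $C^\infty(M)$-module generated by the $X_i$, and put
$$\mathcal D_{j+1}=\mathcal D_j+[\mathcal D_j,\mathcal D_j],\qquad \Delta_j(x)=\{Z(x)\mid Z\in\mathcal D_j\}.$$
These modules are finitely generated. Let $D$ be the open dense set of points near which every $\Delta_j$ has constant dimension. On $D$, the distribution $\Delta_0$ is given locally by a Pfaff system, and $\Delta_j$ by its $j$-th derived system (see [4]).

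We denote by $\mathrm{Crit}_j$ the set of points where $df$ vanishes on $\Delta_j$. At $x\in D\cap\mathrm{Crit}_j$ we put
$$B(v,w)=v(Wf),\qquad v\in T_xM,\quad w\in\Delta_j(x),$$
where $W$ is a section of $\Delta_j$ with $W(x)=w$. The value does not depend on $W$. If $\Delta_j$ has the equations $\omega^a=0$ and $df(x)=\sum\lambda_a\omega^a(x)$, then $Q(v)=B(v,v)$ is the restriction to $\Delta_j(x)$ of
$$d^2f(x)-\frac12\sum_a\lambda_a\sum_{i,l}\left(\frac{\partial\omega^a_i}{\partial x^l}+\frac{\partial\omega^a_l}{\partial x^i}\right)(x)\,dx^idx^l .$$

**1.1. Definition.** For $k\ge1$, let $S_k$ be the set of points $x\in D\cap \mathrm{Crit}_{k-1}$ at which $Q$ is positive definite on $\Delta_{k-1}(x)$. Let $S_0=M$.

These are the sufficient conditions of Udrişte, Dogaru, Ferrara and Ţevy ([12], Theorem 2.4), written for Pfaff equations. They make $x$ a minimum point of $f$ along every regular $C^2$ integral curve of $\Delta_{k-1}$. By the implicit function theorem, $S_1\supset S_2\supset\cdots$ are submanifolds, and
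$$T_xS_k=\{v\mid B(v,\Delta_{k-1}(x))=0\},\qquad T_xM=\Delta_{k-1}(x)\oplus T_xS_k. \tag{1}$$

The constrained descent field $V_0=-\sum(X_if)X_i$ vanishes on all of $S_1$. Yet, if the system is completely nonholonomic, any point with $df\neq0$ can be joined to lower points by short integral curves. We ask how long such a minimum resists a small noise, and how it is left. Thus we consider the Stratonovich equation
$$dx^\varepsilon=\sum_iX_i(x^\varepsilon)\circ\left[(-X_if+\varepsilon\,\mathrm{div}X_i)\,dt+\sqrt{2\varepsilon}\,d\beta_i\right],$$
where the $\beta_i$ are independent Brownian motions. Its paths satisfy the Pfaff equations of $\Delta_0$. Its generator
$$Lu=\varepsilon e^{f/\varepsilon}\sum_i\mathrm{div}\left(e^{-f/\varepsilon}(X_iu)X_i\right)$$
is symmetric for the measure $e^{-f/\varepsilon}dx$. All limits are taken as $\varepsilon\to0$, and $\delta=\sqrt\varepsilon$.

**1.2. Theorem.** *For each $k\ge1$, the bundle $\Delta_k\cap TS_k$ over $S_k$ carries a smooth metric such that the negative gradients $V_k$ of $f$ along these bundles have the following property.*

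*Let $x^\varepsilon(0)\to p_0$ in probability. Suppose that, for $j=0,\dots,k-1$, the orbit $\gamma_j$ of $V_j$ starting at $p_j$ exists in $S_j$ for all positive times and converges to a point $p_{j+1}\in S_{j+1}$. Let $\gamma_k:[0,T]\to S_k$ be an orbit of $V_k$ starting at $p_k$. Then, for $0<s_0\le T$,*
$$\sup_{s_0\le s\le T}\mathrm{dist}\left(x^\varepsilon(s/\varepsilon^k),\gamma_k(s)\right)\to0\quad\text{in probability.}$$
*The distance from $x^\varepsilon(t)$ to the union of these orbits also tends to zero in probability, uniformly for $0\le t\le T/\varepsilon^k$.*

*If $p_0\in S_k$, the hypothesis holds with $p_0=\dots=p_k$, and we may take $s_0=0$.*

The formula for $V_k$ is given in Definition 3.3. Its zeros are the points of $S_k\cap\mathrm{Crit}_k$. Thus each further factor $1/\varepsilon$ in time replaces the Pfaff system by its derived system.

**1.3. Corollary.** *Let $k\geq1$, $p\in S_k\setminus\mathrm{Crit}_k$ and $x^\varepsilon(0)\to p$ in probability. Let $\tau^\varepsilon$ be the exit time from a sufficiently small coordinate ball centered at $p$. Then $\varepsilon^k\tau^\varepsilon$ converges in probability to the exit time of the orbit of $V_k$ through $p$, which is finite and positive.*

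**1.4. Corollary.** *Let $p\in D$ be a nondegenerate free local minimum point, and suppose $\Delta_{d-1}(p)\ne\Delta_d(p)=T_pM$, $d\ge1$. For all $p_0$ near $p$, the hypothesis of Theorem 1.2 holds for every $k$, and $p_{d+1}=p$. For $p_0$ in an open set whose closure contains $p$, the time needed to enter a sufficiently small fixed ball around $p$ lies between two positive multiples of $\varepsilon^{-d}$, with probability tending to one.*

The next result needs neither constant rank nor a second order condition.

**1.5. Theorem.** *Suppose $x^\varepsilon(0)$ has a smooth positive density bounded by $e^{C/\varepsilon}$. If $k\ge0$ and $\varepsilon^kT_\varepsilon\to\infty$, then for every neighborhood $U$ of $\mathrm{Crit}_k$,*
$$\frac1{T_\varepsilon}\int_0^{T_\varepsilon}\mathbf P\left(x^\varepsilon(t)\notin U\right)dt\to0 .$$

By Corollary 1.3, the exponent $k$ cannot be lowered when $S_k\setminus\mathrm{Crit}_k$ is nonvoid.

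**Example.** On the upper unitriangular matrices of order $m+1\ge3$, consider the Pfaff system $dx_{il}=x_{i,l-1}dx_{l-1,l}$, $l\ge i+2$. Here $\Delta_j$ is spanned by the left invariant fields of the entries with $l-i\le2^j$. Let $f$ be $x_{1,m+1}$ plus half the sum of the squares of the other entries above the diagonal.

For $k=\lceil\log_2m\rceil$, the identity belongs to $S_k\setminus\mathrm{Crit}_k$, since $Q(v)=|v|^2+(v^2)_{1,m+1}\ge|v|^2/2$. Its lifetime therefore has order $\varepsilon^{-\lceil\log_2m\rceil}$, although $df$ annihilates there all brackets of the $X_i$ of length less than $m$.

**Remark.** Manifolds of equilibria produced by velocity constraints were studied in [5] and [6], and drifts produced by noise in nonholonomic mechanics in [7]. For $k=1$, the convergence in Theorem 1.2 is a case of Katzenberger's theorem [8]. That theorem was applied in [9] and [11] to noisy descent near a manifold on which the objective is constant. In our problem its limit is at rest on $S_2$, so it does not describe the stages $k\ge2$. The low temperature theory of [3] assumes finitely many equilibria, and so does not cover manifolds of constrained minima.

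The proof below uses perturbed test functions [10] and nested cell problems of the kind found in reiterated homogenization [1]. Averaging the Fisher information in time, as in §5, was used for unconstrained sampling in [2].

Theorem 1.2 makes no assertion about the later stages if an orbit leaves $S_j$, or ends at a point outside $S_{j+1}$.

## 2 Coordinates adapted to a manifold of minima

All the constructions in this section are local.

**2.1. Lemma.** *Let $S\subset D$ be a submanifold, $J$ the ideal of functions vanishing on $S$, and $j\ge1$.*

*a) If $Xu\in J^j$, then $Zu\in J^{j-i}$ for $Z\in\mathcal D_i$, $i\le j$.*

*b) Suppose that, along $S$, we have $\Delta_{j-1}\cap TS=0$ and $du(\Delta_{j-1})=0$. Then there exists $u'$ with $u'-u\in J^2$ and $Xu'\in J^j$. The construction is smooth in any parameters on which $u$ and $S$ depend, and gives $u'=u$ whenever $Xu\in J^j$.*

**Proof.** a) A vector field maps $J^m$ into $J^{m-1}$. Use $[Z,Z']u=Z(Z'u)-Z'(Zu)$ and induction.

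b) Suppose $Zu\in J^m$ for all $Z\in\mathcal D_{j-m}$, where $1\le m<j$. For $m=1$ this is the hypothesis. Let $Z_1,\dots,Z_\ell$ be a frame of $\Delta_{j-m-1}$. Choose coordinates $(s,t)$ such that $S=\{s=0\}$ and $Z_a=\partial/\partial s_a$ along $S$.

Let $h_a$ be the Taylor term of $Z_au$ of degree $m$ in $s$. From $[Z_a,Z_b]u\in J^m$ we get $\partial h_a/\partial s_b=\partial h_b/\partial s_a$. Hence
$$P=\sum_{a\le\ell}s_a\int_0^1h_a(\sigma s_1,\dots,\sigma s_\ell,s_{\ell+1},\dots;t)\,d\sigma$$
belongs to $J^{m+1}$ and satisfies $\partial P/\partial s_a=h_a$. Therefore $Z_a(u-P)\in J^{m+1}$, and we may continue with $u-P$ and $m+1$. If $Xu\in J^j$ from the start, all the $h_a$ vanish by a). ∎

Fix $k\ge1$ and a point of $S_k$. For $j<k$, choose on $S_j$ a system $y_j$ of independent functions defining $S_{j+1}$; it may be empty. Choose coordinates $y_k=z$ on $S_k$. For $j\ge1$, use (1) and Lemma 2.1 to extend $y_j$ so that $Xy_j$ belongs to the $j$-th power of the ideal of $S_j$.

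With $y=(y_0,\dots,y_{k-1})$, we obtain coordinates $(y,z)$ in which $S_j=\{y_0=\dots=y_{j-1}=0\}$, and
$$Xy_j=a_j+O(|y|^{j+1}),\qquad 0\le j\le k. \tag{2}$$
Here $a_j$ is a matrix with $r$ rows. Its entries are homogeneous polynomials of degree $j$ in $y_0,\dots,y_{j-1}$, with coefficients smooth in $z$. Along $S_k$, the space $\Delta_{j-1}$ is annihilated by $dy_j,\dots,dy_k$. Counting dimensions, it is spanned by $\partial/\partial y_0,\dots,\partial/\partial y_{j-1}$.

We subtract from $z$ a quadratic form in $y_{k-1}$, with coefficients depending on $z$, so that the form $v(Wz)$, $W\in\mathcal D_{k-1}$, becomes skew on the block $\partial/\partial y_{k-1}$ along $S_k$. This preserves all the preceding properties. Put
$$F(z)=f(0,z),\qquad\lambda=\nabla_zF,\qquad\alpha=a_k\lambda .$$
Let $B_j(z)$ be the matrix of $B$ on the block $\partial/\partial y_j$, so that $B(v,w)=v\cdot B_jw$. Its symmetric part $A_j$ is positive definite.

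The function $f-F$ vanishes to second order on $S_k$, and its Hessian in $y$ is $B(v,w)-v(WF)$. By Lemma 2.1 a), $v(WF)=0$ for $w\in\Delta_{k-2}$, where $\Delta_{-1}=0$. By (1), $B(\partial/\partial y_j,\partial/\partial y_i)=0$ for $i<j$. The Hessian, being symmetric, is therefore block diagonal:
$$f=F(z)+\frac12\sum_{j<k}A_jy_j\cdot y_j+O(|y|^3). \tag{3}$$
Moreover $B_j=A_j$ for $j\le k-2$, and $N=B_{k-1}-A_{k-1}$ is the matrix of $v(WF)$ on the last block.

For fixed $z$, we write $\eta=(\eta_0,\dots,\eta_{k-1})$ for the variables of polynomials in $y$, and $\nabla_j$ for the gradient in $\eta_j$. Let $\mathcal P_j$ be the ring of polynomials in $\eta_j,\dots,\eta_{k-1}$. We define
$$\mathcal G_j=\sum_{i<j}a_i\nabla_i\mathcal P_i,\qquad 0\le j\le k.$$
This is a $\mathcal P_j$-module of $\mathbf R^r$-valued polynomials, and $\mathcal G_0=0$.

**2.2. Lemma.** *At each point $p\in S_k$ of the chart:*

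*i) for $j\le k$, we have $a_j\xi\in\mathcal G_j$ iff $\xi\cdot dy_j$ annihilates $\Delta_j(p)$; for $j<k$ this means $\xi=0$;*

*ii) for $v$ in the block $\partial/\partial y_{k-1}$, we have $\partial_v\alpha-a_{k-1}N^Tv\in\mathcal G_{k-1}$.*

**Proof.** Center the coordinates $x=(y_0,\dots,y_k)$ at $p$. If $\varphi$ is a homogeneous polynomial of degree $l$ in $y_i,\dots,y_k$, then (2) gives
$$X\varphi=a_i\nabla_i\varphi+O(|x|^{i+l}). \tag{4}$$
We first prove the following assertion.

$(*)$ *If $j\leq k$, $u=O(|x|^2)$ and $Xu=O(|x|^j)$, then the term of degree $j$ of $Xu$, restricted to $y_k=0$, belongs to $\mathcal G_j$.*

Suppose $u=O(|x|^l)$ with $2\le l\le j+1$. Let $\varphi$ be its term of degree $l$, and put $i=j+1-l$. If $i\geq1$, Lemma 2.1 a) gives $Zu=O(|x|^l)$ for $Z\in\mathcal D_{i-1}$, so $\varphi$ does not depend on $y_0,\dots,y_{i-1}$. By (4), subtracting $\varphi$ preserves the hypotheses and changes the term under consideration by an element of $\mathcal G_j$. After finitely many steps $u=O(|x|^{j+2})$, and this term is zero. This proves $(*)$.

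i) Let $a_j\xi=\sum_{i<j}a_i\nabla_i\varphi_i$. We may take $\varphi_i$ homogeneous of degree $j+1-i\ge2$. By (4), $u=\xi\cdot y_j-\sum\varphi_i$ satisfies $Xu=O(|x|^{j+1})$. Hence $du(p)=\xi\cdot dy_j$ annihilates $\Delta_j(p)$.

Conversely, if $\xi\cdot dy_j$ annihilates $\Delta_j(p)$, Lemma 2.1 b) with $S=\{p\}$ gives $u'=\xi\cdot y_j+O(|x|^2)$ with $Xu'=O(|x|^{j+1})$. Apply $(*)$ to $\xi\cdot y_j-u'$.

ii) Let $p_t$ be the point $x=tv$. Subtract from $F$ the linear function of $y$ which makes its differential at $p_t$ vanish on $\Delta_{k-1}(p_t)$. Then apply Lemma 2.1 b) with $S=\{p_t\}$. We get a smooth family $u_t$ with $u_0=F$ and
$$Xu_t=\sum_{|I|=k}(x-tv)^Ih_I(x,t),$$
where the $h_I$ are smooth. Its derivative $\dot u$ at $t=0$ satisfies $X\dot u=-\partial_v\alpha+O(|x|^k)$.

For $W\in\mathcal D_{k-1}$, differentiating $(Wu_t)(p_t)=0$ gives $(W\dot u)(p)=-v(WF)$. Consequently
$$\dot u=-N^Tv\cdot y_{k-1}+(\text{an affine function of }y_k)+\tilde u,\qquad\tilde u=O(|x|^2).$$
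Then $X\tilde u=a_{k-1}N^Tv-\partial_v\alpha+O(|x|^k)$, and we apply $(*)$ with $j=k-1$. ∎

## 3 Metric associated to a manifold of minima

Regard $\eta_0,\dots,\eta_{k-1}$ as independent centered Gaussian vectors with covariances $A_j^{-1}$. Let $E_j$ be the expectation over $\eta_0,\dots,\eta_{j-1}$. Thus $E_0$ is the identity and $E=E_k$ is the full expectation. Put
$$\nabla_j^*H=-\mathrm{div}_jH+A_j\eta_j\cdot H,\qquad d_jG=\nabla_j^*E_j(a_j^TG).$$
Then $E_{j+1}\nabla_j^*=0$, and $E(G\cdot a_j\nabla_j\varphi)=E(\varphi\,d_jG)$ for $\varphi\in\mathcal P_j$. For a polynomial $G$ it follows that
$$G\perp\mathcal G_j\iff d_iG=0\ \ (i<j)\iff E_j(G\cdot H)=0\ \ (H\in\mathcal G_j). \tag{5}$$
In particular, this property is preserved by multiplication with $\mathcal P_j$, and it does not depend on the covariances of $\eta_j,\dots,\eta_{k-1}$.

We shall use an elementary fact. Let $K$ be symmetric positive definite, and let the matrix $B$ have positive definite symmetric part. Then
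$$\psi\mapsto\mathrm{tr}(K\nabla^2\psi)-KB^T\eta\cdot\nabla\psi \tag{6}$$
is invertible on the polynomials of degree at most $m$, modulo constants. Indeed, $KB^Tv=\mu v$ gives $v^*B^Tv=\mu\, v^*K^{-1}v$, so $\mathrm{Re}\,\mu>0$. The operator (6) is triangular with respect to the degree, and its eigenvalues in degree $l\geq1$ are sums of $l$ numbers $-\mu$.

**3.1. Lemma.** *For $j\le k$, every $\mathbf R^r$-valued polynomial has an orthogonal projection in $\mathcal G_j$. For $j<k$, let $b_j$ be the component of $a_j$ orthogonal to $\mathcal G_j$, taken column by column. Then $b_j$ depends only on $\eta_0,\dots,\eta_{j-1}$ and has parity $(-1)^j$. The matrix*
$$K_j=E(b_j^Tb_j)=E(a_j^Tb_j)$$
*is positive definite, and $\mathcal G_{j+1}=\mathcal G_j\oplus b_j\nabla_j\mathcal P_j$ is an orthogonal sum. The projections, $b_j$ and $K_j$ are smooth in $z$.*

**Proof.** We use induction, starting with $\mathcal G_0=0$. Once the projection on $\mathcal G_j$ exists, $b_j$ is defined. Its parity follows from the invariance of $\mathcal G_j$ and $E$ under $\eta\mapsto-\eta$. Lemma 2.2 i) gives $K_j>0$. The orthogonal sum follows from (5) and from $(a_j-b_j)\nabla_j\mathcal P_j\subset\mathcal G_j$.

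The projection of $G$ on the new summand is $b_j\nabla_j\psi$, where
$$\nabla_j^*K_j\nabla_j\psi=\nabla_j^*E_j(b_j^TG).$$
Both sides have mean zero in $\eta_j$, so the invertibility of (6) gives a polynomial solution, smooth in $z$. This projection introduces no variable $\eta_l$, $l>j$, which is absent from $G$. Hence $b_{j+1}$ again depends only on the asserted variables. ∎

For $j<k$, let $L_j$ be the operator (6) in the variable $\eta_j$, with $K=K_j$ and $B=B_j$. Put
$$D_j=d_j\quad(j\le k-2),\qquad D_{k-1}G=d_{k-1}G+E_{k-1}(\alpha\cdot G).$$

**3.2. Lemma.** *For a smooth function $\psi$ of $\eta_j,\dots,\eta_{k-1}$,*
$$D_i(b_j\nabla_j\psi)=0\quad(i<j),\qquad D_j(b_j\nabla_j\psi)=-L_j\psi .$$

**Proof.** The first relation follows from (5), and $d_j(b_j\nabla_j\psi)=\nabla_j^*K_j\nabla_j\psi$. It remains to show that
$$E_{k-1}(b_{k-1}^T\alpha)=K_{k-1}N^T\eta_{k-1}.$$
By Lemma 2.2 ii) and (5), both sides have the same derivatives in $\eta_{k-1}$. Both vanish at $\eta_{k-1}=0$, because $b_{k-1}^T\alpha$ is odd. ∎

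The invariant law of $L_{k-1}$ is the centered Gaussian law whose covariance $\Sigma>0$ solves
$$K_{k-1}B_{k-1}^T\Sigma+\Sigma B_{k-1}K_{k-1}=2K_{k-1}.$$
Let $\tilde E$ be obtained from $E$ by giving $\eta_{k-1}$ this covariance. Lemma 3.1 applies to $\tilde E$ as well, with the same $b_j$ and $K_j$ for $j<k$.

**3.3. Definition.** Let $b_k$ be the component of $a_k$ orthogonal to $\mathcal G_k$ with respect to $\tilde E$. In the coordinates $z$ of $S_k$ we put
$$K_k=\tilde E(b_k^Tb_k),\qquad V_k=-K_k\lambda .$$

By Lemma 2.2 i) and (1), the image of $K_k$ is $\Delta_k\cap TS_k$. Thus $K_k$ is dual to a metric on this bundle, and $V_k$ is the corresponding negative gradient of $f$. We shall see in §4 that $V_k$ does not depend on the chart.

**3.4. Lemma.** *If $G\in a_k\xi+\mathcal G_k$ and $G\perp\mathcal G_{k-1}$, then $\tilde E(D_{k-1}G)=\xi\cdot K_k\lambda$.*

**Proof.** Let $\Gamma$ be the component of $\alpha+a_{k-1}(A_{k-1}-\Sigma^{-1})\eta_{k-1}$ orthogonal to $\mathcal G_{k-1}$. Integration by parts in $\eta_{k-1}$ gives
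$$\tilde E(D_{k-1}H)=\tilde E(H\cdot\Gamma)\quad\text{for every polynomial }H\perp\mathcal G_{k-1}.$$
For $H=b_{k-1}\nabla_{k-1}\psi$, the left side is $-\tilde E(L_{k-1}\psi)=0$. Hence $\Gamma$ is orthogonal to all of $\mathcal G_k$ with respect to $\tilde E$. Since $\Gamma\in\alpha+\mathcal G_k$, we get $\Gamma=b_k\lambda$. Taking $H=G$ finishes the proof. ∎

**Examples.** 1) Let $k=1$ and let the $X_i$ be independent. Choose $y_0$ with $a_0=I$. Then $B_0=(X_iX_jf)$, $\Gamma=(B_0^T-\Sigma^{-1})\eta_0$, and $\Sigma B_0-I$ is skew. From $V_1=-\tilde E(a_1^T\Gamma)$ we find
$$V_1=-\sum_{i<j}(\Sigma B_0)_{ij}\,\mathrm{pr}[X_i,X_j],$$
where pr is the projection on $TS_1$ along $\Delta_0$. For $r=2$ this becomes
$$V_1=-\frac{[X_1,X_2]f}{X_1^2f+X_2^2f}\;\mathrm{pr}[X_1,X_2].$$

2) On $\mathbf R^4$ take
$$X_1=\partial_1,\quad X_2=\partial_2+x_1\partial_3+\tfrac12x_1^2\partial_4,\quad f=\tfrac12(x_1^2+x_2^2+x_3^2)+h(x_4),$$
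with $|h'|<2$. Then $S_1=\{x_1=x_2=0,\ |x_3|<2\}$ and $V_1=-\frac12x_3\partial_3$. The manifold $S_2$ is the $x_4$-axis. There all the Gaussian laws are standard, and $b_2=\frac13(-x_1x_2,\ x_1^2-1)$. Hence $K_2=\frac13$, and on the time scale $\varepsilon^{-2}$ the motion is $\dot x_4=-\frac13h'(x_4)$.

## 4 Descent along a manifold of minima

We now substitute $y=\delta\eta$, and let $z$ vary in a small closed ball $\overline U$. For $l<k$ put $\varphi_l=\exp(\nu K_l^{-1}\eta_l\cdot\eta_l)$. If $\nu>0$ is small, then
$$L_l\varphi_l=\left(2\nu\dim\eta_l-2\nu A_l\eta_l\cdot\eta_l+4\nu^2K_l^{-1}\eta_l\cdot\eta_l\right)\varphi_l\le(C-c|\eta_l|^2)\varphi_l . \tag{7}$$
Here and below, $c$ and $C$ denote positive constants independent of $\varepsilon$.

**4.1. Proposition.** *There exist an integer $n_0\ge1$ and smooth functions $u^0,\dots,u^k$ depending on $\delta$, the last one vector valued, with the following properties. For $|y|$ small and $e=\delta(1+|\eta|)^{n_0}\le1$,*
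$$u^l=\varphi_l(1+O(e)),\qquad Lu^l=\varepsilon^l\left(L_l\varphi_l+O(e)\varphi_l\right)\qquad(l<k),$$
$$u^k=z+O(e),\qquad Lu^k=\varepsilon^k\left(V_k(z)+O(e)\right),\qquad\delta Xu^k=\delta^kO(e).$$

**Proof.** Fix $l\le k$. We work first with formal series in $\delta$. For $l=k$ their coefficients are polynomials in $\eta$, smooth in $z$. For $l<k$ they are such polynomials multiplied by $\varphi_l$. Both classes are stable under differentiation and under $E_i$, $i\le l$. In operator identities, $O(\delta^m)$ means $\delta^m$ times a formal series of linear operators preserving the class.

*The generator.* By (2), the operator $Y=\delta X$ has the form
$$Y=\sum_{j<k}\delta^j\tilde a_j\nabla_j+\delta^{k+1}\tilde a_k\nabla_z,\qquad\tilde a_j=a_j+O(\delta).$$
By (3), the density of $e^{-f/\varepsilon}dx$ in the variables $(\eta,z)$ is proportional to
$$m(z)\exp\Big(-F/\delta^2-\frac12\sum_j A_j\eta_j\cdot\eta_j\Big)\varrho,$$
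where $m>0$ is smooth and $\varrho=1+O(\delta)$ has polynomial coefficients. The divergence form of $L$ gives $-\varrho Lu=\mathcal T(Yu)$, where
$$\mathcal TG=\sum_{j<k}\delta^j\nabla_j^*(\varrho\,\tilde a_j^TG)+\delta^{k-1}\alpha\cdot G+O(\delta^k)G .$$
The term with $\alpha$ comes from differentiating $e^{-F/\delta^2}$ in $z$. Since $E_i\nabla_j^*=0$ for $j<i$, we have
$$E_i\mathcal T=\delta^i(D_i+O(\delta)),\qquad i\le\min(l,k-1). \tag{8}$$

*The correctors.* If $l<k$, put $\varphi=\varphi_l$ and $q=l$. If $l=k$, put $\varphi=\xi\cdot z$, $q=k+1$ and $\nabla_k=\nabla_z$. We look for
$$u=\varphi+\sum_{i<l}\delta^{q-i}u_i,$$
where the series $u_i$ depends only on $\eta_i,\dots,\eta_{k-1},z$. Then
$$Yu=\delta^qG,\qquad G=a_l\nabla_l\varphi+\sum_{i<l}a_i\nabla_iu_i+O(\delta).$$
We impose the equations
$$\delta^{-i}(E_i-E_{i+1})\mathcal TG=0,\qquad i<l. \tag{9}$$

Consider the coefficient of a given power of $\delta$ in (9). Let $H=\sum_{i<l}a_i\nabla_iu_i$ be formed with the coefficients of that power in the $u_i$. By (8), the equations read
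$$(1-E_{i+1})D_iH=h_i,\qquad i<l.$$
The function $h_i$ is determined by $\varphi$ and the earlier coefficients, and satisfies $E_ih_i=h_i$, $E_{i+1}h_i=0$.

By Lemma 3.1 we may look for $H$ in the form $\sum_{i<l}b_i\nabla_i\psi_i$. By Lemma 3.2 the system is then triangular, with diagonal entries $-(1-E_{i+1})L_i$. The invertibility of (6) allows us to solve it successively for $\psi_0,\dots,\psi_{l-1}$. The factor $\varphi_l$, when present, is a constant for all these operators. Thus (9) has a formal solution, for which $\mathcal TG=E_l\mathcal TG$.

Let $G^0$ be the leading coefficient of $G$. If $l<k$, Lemma 3.2 allows the choice $G^0=b_l\nabla_l\varphi_l$, and (8) gives
$$Lu=\delta^{2l}(L_l\varphi_l+O(\delta)).$$
If $l=k$, the equations (9) say at leading order that $G^0\perp\mathcal G_{k-1}$ and that $D_{k-1}G^0$ does not depend on $\eta$. By Lemma 3.4 it equals $\xi\cdot K_k\lambda$. Using (8) with $i=k-1$, we obtain
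$$Lu=-\delta^{k+1}\delta^{k-1}(\xi\cdot K_k\lambda+O(\delta))=\delta^{2k}(\xi\cdot V_k+O(\delta)).$$

*Truncation.* We cut each series after the power $\delta^{2k+1}$. We have
$$L=\sum_i\left(Y_i^2-(\delta^{-1}X_if-\delta\,\mathrm{div}X_i)Y_i\right),\qquad X_if=O(|y|).$$
Hence the coefficients of $L$ and $Y$ have Taylor expansions in nonnegative powers of $\delta$, with remainders bounded by the next power of $\delta$ times a power of $1+|\eta|$. This gives the stated estimates for $n_0$ large. ∎

We say that a family of random points is *$k$-close to* $p\in S_k$ if it converges to $p$ in probability and, for every $\theta>0$, its distance to $S_k$ is at most $\delta^{1-\theta}$ with probability tending to one.

Fix $0<\theta<1/n_0$, and put $R=\delta^{-\theta}$, $\kappa=\delta R^{n_0}$. We use the slow time $s=\varepsilon^kt$. Let $\tau$ be the slow exit time from the tube $\{|y|<\delta R,\ z\in U\}$. For $k=0$ there is no variable $y$, $z$ is any chart of $M$, and we put $u^0=z$, $n_0=1$.

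**4.2. Lemma.** *Let $x^\varepsilon(0)$ be $k$-close to a point of $U$. The probability that the process leaves the tube through $|y|=\delta R$ at a slow time $\tau\le1/\varepsilon$ tends to zero. For $s\le\tau$, the process $\zeta_s=u^k(x^\varepsilon(s/\varepsilon^k))$ differs from the coordinate $z$ by $O(\kappa)$, and*
$$d\zeta_s=(V_k(\zeta_s)+O(\kappa))\,ds+O(\kappa)\,d\tilde\beta_s, \tag{10}$$
*where $\tilde\beta$ is a Brownian motion.*

**Proof.** The case $k=0$ is immediate. For $k\ge1$, equation (10) follows from Itô's formula and Proposition 4.1.

Put $\Phi=u^0+\dots+u^{k-1}$. In the tube, $\Phi>0$ and, by (7), $L\Phi\le C$. On $|y|=\delta R$ we have $\Phi\ge\frac12\exp(cR^2)$. With probability tending to one, $|\eta|\le C\sqrt R$ at time zero, and then $\Phi\le C\exp(CR)$. By optional stopping, the probability in question is at most
$$C\left(\exp(CR)+\varepsilon^{-k-1}\right)\exp(-cR^2)+o(1),$$
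which tends to zero. ∎

**Proof of Theorem 1.2.** *Step 1: bounded slow times.* Let $k\geq0$, let $\gamma:[0,T]\to U$ be an orbit of $V_k$, and let $x^\varepsilon(0)$ be $k$-close to $\gamma(0)$. By (10) and the inequalities of Doob and Gronwall,
$$\sup_{s\le T\wedge\tau}|\zeta_s-\gamma(s)|\to0\quad\text{in probability.}$$
Together with Lemma 4.2, this gives $\mathbf P(\tau\le T)\to0$. Hence $x^\varepsilon(s/\varepsilon^k)$ converges to $\gamma(s)$ uniformly on $[0,T]$. Since $\theta$ is arbitrarily small, the final point is $k$-close to $\gamma(T)$.

Taking a fixed initial point in $S_k$, we see that the fields $V_k$ constructed in different charts coincide. Glue the local tensors $K_k$ by a partition of unity. The result still has image $\Delta_k\cap TS_k$ and sends $df$ to $-V_k$, so it defines the required metric. By the Markov property, the convergence just proved extends to any compact arc of an orbit in $S_k$.

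*Step 2: arrival at the next manifold.* Suppose moreover that $\gamma(s)\to p'\in S_{k+1}$ as $s\to\infty$. Put $s_\varepsilon=\log^2\delta$. We show that $x^\varepsilon(s_\varepsilon/\varepsilon^k)$ is $(k+1)$-close to $p'$.

Near $p'$ write $V_k=-\sum(e_af)e_a$, where $(e_a)$ is an orthonormal frame of $\Delta_k\cap TS_k$. For $k=0$ we use the metric dual to $\sum X_i\otimes X_i$. Let $\Psi=\sum(e_af)^2$. The matrix $(e_ae_bf)$ has positive definite symmetric part at $p'$. Therefore, on a neighborhood of $p'$ in $S_k$, the function $\Psi$ is comparable to $\mathrm{dist}(\cdot,S_{k+1})^2$, and
$$V_k\Psi\le-2c\Psi,\qquad|V_k|\le C\sqrt\Psi . \tag{11}$$

Choose $U$ around $p'$, with closure in this neighborhood. Restart the process at a large fixed slow time $T$. By Step 1 it is then $k$-close to $\gamma(T)\in U$. By (10) and (11), the drift of $\Psi(\zeta_s)$ is at most
$$-2c\Psi+C\kappa\sqrt\Psi+C\kappa^2\le-c\Psi+C'\kappa^2.$$
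Apply Itô's formula to $\exp(cs)\Psi(\zeta_s)$, stopped at $\tau$. Conditionally on the new initial point, we obtain
$$\mathbf E\left(\Psi(\zeta_s)\mathbf 1_{s<\tau}\right)\le \exp(-cs)\Psi(\zeta_0)+C\kappa^2 . \tag{12}$$
Using this bound for $|V_k(\zeta_s)|$ in (10), we get
$$\mathbf E\sup_{s\le s_\varepsilon\wedge\tau}|\zeta_s-\zeta_0|\le C\sqrt{\Psi(\zeta_0)}+C\kappa s_\varepsilon .$$

Here $\kappa s_\varepsilon\to0$, $\zeta_0\to\gamma(T)$ in probability, and $\Psi(\gamma(T))\to0$ as $T\to\infty$. Let first $\varepsilon\to0$ and then $T\to\infty$. By Lemma 4.2, with probability tending to one the process stays in the tube, and in any prescribed neighborhood of $p'$, between the original slow times $T$ and $s_\varepsilon$.

On this event, (12) shows that its final distance to $S_{k+1}$ is $O(\kappa)$ in probability. Since $\kappa=\delta^{1-n_0\theta}$ and $\theta$ is arbitrarily small, the final point is $(k+1)$-close to $p'$.

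*Step 3: succession of the stages.* The initial point is $0$-close to $p_0$. Apply Steps 1 and 2 successively to $\gamma_0,\dots,\gamma_{k-1}$. At the time
$$s_\varepsilon\sum_{j<k}\varepsilon^{-j}=o(\varepsilon^{-k}),$$
the process is $k$-close to $p_k$, and until then its distance to the union of these orbits tends to zero uniformly in probability. Step 1, applied to $\gamma_k$, gives the first two conclusions.

If $p_0\in S_k$, it is a zero of $V_0,\dots,V_{k-1}$. The second conclusion, used with an arbitrarily small $T$, then permits $s_0=0$. ∎

**Proof of Corollary 1.3.** Since $V_k(p)\ne0$, the orbit leaves every sufficiently small ball transversally. Apply Theorem 1.2 with $s_0=0$. ∎

**Proof of Corollary 1.4.** The point $p$ belongs to every $S_j$ and is isolated in $S_{d+1}$. By (11), the orbits of $V_j$ starting near $p$ stay near $p$ and converge, uniformly and exponentially, to points of $S_{j+1}$. This proves the first assertion. It also shows that $p_0\mapsto p_d$ is continuous and is the identity on $S_d$ near $p$.

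Since $\dim S_d>0$, the open set where $p_d\ne p$ has $p$ in its closure. For $p_0$ in this set, the closures of $\gamma_0,\dots,\gamma_{d-1}$ avoid $p$, which is a zero of every $V_j$. The orbit $\gamma_d$ starts away from $p$ and converges to it. Theorem 1.2 gives both bounds on the entrance time. ∎

## 5 Descent without second order conditions

**Proof of Theorem 1.5.** Write the density of $x^\varepsilon(t)$ as $\rho_t=h_te^{-f/\varepsilon}$. Then $h_t$ is smooth and positive, $\partial_th_t=Lh_t$, and
$$\frac d{dt}\int(f+\varepsilon\log\rho_t)\rho_t\,dx=-\varepsilon^2\int|X\log h_t|^2\rho_t\,dx .$$
The integral on the left is bounded below, and it is bounded above at $t=0$, uniformly for small $\varepsilon$. Hence
$$\int_0^\infty\!\!\int|X\log h_t|^2\rho_t\,dx\,dt\le C\varepsilon^{-2}.$$

Let $\mu_\varepsilon$ be the average of the laws of $x^\varepsilon(t)$ over $[0,T_\varepsilon]$. For a vector field $Z$, put
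$$Z^*g=-Zg-g\,\mathrm{div}Z+\varepsilon^{-1}gZf .$$
Since $\int(Z^*g)\rho_t\,dx=\int g(Z\log h_t)\rho_t\,dx$, the Cauchy–Schwarz inequality gives
$$\left|\int X_i^*g\,d\mu_\varepsilon\right|\le C\varepsilon^{-1}T_\varepsilon^{-1/2}\sup|g|=o(\delta^{k-2})\sup|g| . \tag{13}$$

Let $\Lambda_j$ be the vector of the functions $Zf$, where $Z$ runs through a finite set of generators of $\mathcal D_j$, and let $\Lambda_{-1}=0$. Let $\mathcal S_j$ be the class of families $g=g_\delta$ whose derivatives of each order $m\ge0$ are $O(\delta^{-m})$, and on whose support $\Lambda_{j-1}=O(\delta)$. We claim that
$$\int Z^*g\,d\mu_\varepsilon=o(\delta^{k-2-j}),\qquad Z\in\mathcal D_j,\quad g\in\mathcal S_j . \tag{14}$$

For $j=0$ this is (13). For $j\ge1$ we have $\mathcal S_j\subset\mathcal S_{j-1}$, and $\delta W^*$ preserves $\mathcal S_j$ for every $W\in\mathcal D_{j-1}$. A field of $\mathcal D_j$ is a sum of such fields $W$ and of their brackets. The identity $[W,W']^*=W'^*W^*-W^*W'^*$ therefore proves (14) by induction. Multiplying (14) by $\varepsilon$, we find
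$$\int g\,Zf\,d\mu_\varepsilon=O(\delta)+o(\delta^{k-j}).$$

Let $\chi\ge0$ be smooth, compactly supported and equal to one on the unit ball. For a fixed number $R>0$ and a generator $Z$ of $\mathcal D_j$, take
$$g=\chi\left(\frac{\Lambda_{j-1}}{R\delta}\right)\frac{Zf}{\sqrt{\delta^2+(Zf)^2}}\in\mathcal S_j .$$
Since $a^2/\sqrt{\delta^2+a^2}\ge|a|-\delta$, summing over the generators gives
$$\int_{|\Lambda_{j-1}|\le R\delta}|\Lambda_j|\,d\mu_\varepsilon\le C_R\,\delta+o(\delta^{k-j}). \tag{15}$$

For $j<k$, the right side is $O(\delta)$ for each fixed $R$. By induction on $j$ and Markov's inequality, the laws of $\Lambda_j/\delta$ under $\mu_\varepsilon$ are tight as $\varepsilon\to0$, for all $j<k$. Now (15) with $j=k$ shows that $\mu_\varepsilon(|\Lambda_k|>a)\to0$ for every $a>0$. The function $|\Lambda_k|$ has a positive lower bound outside $U$, and the theorem follows. ∎
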